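# Strong Convergence of Resolvents of Monotone Operators in General Banach Spaces under a Translated Range Condition

Claude

*Autonomous unpublished manuscript*

We extend the strong convergence theorem of Butnariu, Reich and Sabach for resolvents relative to totally convex Legendre functions from reflexive to arbitrary Banach spaces. Reflexivity is replaced by a range condition for small translates of the Legendre function, which holds automatically in the reflexive case. In particular, suppose that the norm is smooth and locally uniformly convex with duality mapping $J$, that $A$ is a monotone operator with a zero, and that $J(\cdot+y)+A$ is onto for all small $y$. Then the resolvents of $A$ converge strongly to the Bregman projection onto its zero set. In every nonreflexive space of this kind with a separable dual, the assertion fails if surjectivity is required only for $y=0$.

*Keywords:* Bregman projection, Legendre function, monotone operator, nonreflexive Banach space, resolvent, totally convex function

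*2020 Mathematics Subject Classification:* Primary 47H05; Secondary 46B10, 52A41

## 1. Introduction

Let $X$ be a real Banach space, not necessarily reflexive, with closed unit ball $B_X$. We regard $X$ as a subspace of its bidual $X^{**}$ and write $\langle\xi,z\rangle$ for the pairing of $\xi\in X^*$ with $z\in X^{**}$. An operator $A:X\to2^{X^*}$ is *monotone* if
$$\langle\xi-\alpha,x-a\rangle\ge0\qquad\text{for all }(x,\xi),(a,\alpha)\in\operatorname{graph}A,$$
and *maximal monotone* if, moreover, it has no proper monotone extension. It is *demiclosed* if its graph is sequentially closed when $X$ carries the weak topology and $X^*$ the norm topology.

Given a Legendre function $f$, we ask whether the resolvents $\operatorname{Res}^f_{\lambda A}(x)=(\nabla f+\lambda A)^{-1}(\nabla f(x))$ converge in norm to a zero of $A$ as $\lambda\to+\infty$ (the terminology is recalled in Section 2). Affirmative answers were given by Bruck [5] in Hilbert spaces and by Kido [13] and Kimura [14] in certain reflexive spaces; see Reich [18] for accretive operators. Our starting point is the theorem of Butnariu, Reich and Sabach [7, Theorem 3.1]. There $X$ is reflexive, $f:X\to\mathbb R$ is a totally convex Legendre function which is bounded on bounded sets, $A$ is a demiclosed monotone operator with a zero, $\operatorname{cl}(\operatorname{dom}A)$ is convex, and
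$$\nabla f(\operatorname{cl}(\operatorname{dom}A))\subset\operatorname{ran}(\nabla f+\lambda A),\qquad\lambda>0.\tag{1}$$
The conclusion is that, for $x\in\operatorname{cl}(\operatorname{dom}A)$, the resolvents converge strongly to the Bregman projection of $x$ onto $A^{-1}(0^*)$. Later strong convergence theorems for related schemes, such as those in [4, 8, 19], also assume reflexivity. It supplies the weak cluster point which is then shown to be the limit.

In nonreflexive spaces one usually works with approximate solutions of the resolvent inclusion; see Gossez [11] and, recently, Yang [23]. Marques Alves and Svaiter [15] characterized the maximal monotone operators of type (NI) by the approximate solvability of all the translated inclusions $\eta\in J(u+y)+Au$. Yao [24] obtained exact solvability for the operators which remain maximal in $X^{**}\times X^*$, called ultramaximal in [3]. Results in the opposite direction, which deduce weak compactness from exact solvability, are James' theorem [12] and its version for coercive functions due to Orihuela and Ruiz Galán [16]. They concern minimization problems, and therefore subdifferentials.

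We prove that the convergence theorem of [7] holds in every Banach space, provided that $A$, or a monotone extension of $A$, also satisfies a range condition for the small translates $f(\cdot+y)$ of $f$ (Theorem 3.1). No compactness is assumed, and $A$ need not be a subdifferential. The additional condition is automatic in reflexive spaces. Thus our result contains that of [7], and it dispenses with demiclosedness, with the convexity of $\operatorname{cl}(\operatorname{dom}A)$ and with the boundedness of $f$. It also allows $f$ to take the value $+\infty$, as long as $A$ has a zero in $\operatorname{int}\operatorname{dom}f$.

When $f$ is bounded on bounded sets and $f^*$ is finite, we deduce that a monotone operator satisfies the translated range condition if and only if it is ultramaximal. This is a theorem of James type for monotone operators. The translates cannot be omitted: in every nonreflexive, smooth and locally uniformly convex space with a separable dual, the theorem of [7] fails, even for a maximal monotone operator such that $J+\lambda A$ is onto for all $\lambda>0$ (Theorem 5.1).

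Section 2 collects our tools, including the variational principle which takes the place of weak compactness. Section 3 contains the main theorem, and Section 4 three corollaries. The counterexample is constructed in Section 5.

## 2. Preliminaries

### 2.1. Legendre functions and the bidual.

Let $f:X\to(-\infty,+\infty]$ be proper, lower semicontinuous and convex, and put $U=\operatorname{int}\operatorname{dom}f$. Denote by $f^*$ the conjugate of $f$ and by $f^{**}$ the conjugate of $f^*$. The function $f^{**}$ is defined on $X^{**}$ and agrees with $f$ on $X$. Set
$$W(\eta,z)=f^{**}(z)-\langle\eta,z\rangle+f^*(\eta)\in[0,+\infty],\qquad\eta\in X^*,\ z\in X^{**}.$$
For $z\in X$, the equality $W(\eta,z)=0$ means that $\eta\in\partial f(z)$. We also have
$$\operatorname{dom}\partial f^*=\{\eta\in X^*\mid W(\eta,z)=0\text{ for some }z\in X^{**}\}.$$
If $f^{**}(z)$ is finite, then $\inf_\eta W(\eta,z)=0$. The function $W(\eta,\cdot)$ is weakly lower semicontinuous on $X$ and, for $z\in X$, the function $W(\cdot,z)$ is weak* lower semicontinuous.

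Both $f$ and $f^*$ are continuous on the interiors of their domains. Hence, given $\eta\in\operatorname{int}\operatorname{dom}f^*$ and $z_0\in U$, the Fenchel–Young inequality yields $\rho,C>0$ such that
$$W(\eta,v)\ge\rho\|v\|-C,\qquad W(\zeta,z_0)\ge\rho\|\zeta\|-C,\qquad v\in X,\ \zeta\in X^*.\tag{2}$$

In what follows, $f$ is *Legendre* in the sense of [1]. We use only the following consequence of this property, which holds in every Banach space [1, Theorem 5.6]: $U$ is nonempty, $f$ is Gâteaux differentiable on $U$, and $\operatorname{dom}\partial f=U$. For $u\in U$, $z\in\operatorname{dom}f^{**}$ and $\eta\in\operatorname{dom}f^*$, direct substitution gives the three point identity
$$W(\eta,u)+W(\nabla f(u),z)-W(\eta,z)=\langle\eta-\nabla f(u),z-u\rangle.\tag{3}$$

### 2.2. Total convexity.

The *Bregman distance* is
$$D_f(v,u)=f(v)-f(u)-\langle\nabla f(u),v-u\rangle=W(\nabla f(u),v),\qquad v\in X,\ u\in U.$$
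If $D_f(\cdot,u)$ has a unique minimizer on a set $E$, this point is the *Bregman projection* $\operatorname{proj}^f_E(u)$. Following [6], we call $f$ *totally convex* if
$$v_f(u,t):=\inf\{D_f(v,u)\mid\|v-u\|=t\}>0\qquad\text{for all }u\in U,\ t>0.$$
We assume this throughout the rest of the section.

The basic example is $f=\frac12\|\cdot\|^2$ for a smooth and locally uniformly convex norm, in which case $\nabla f=J$. This function is Legendre [1, Lemma 6.2], and it is totally convex because $D_f(v,u)\ge f(u)+f(v)-2f(\frac{u+v}2)$. Every separable Banach space has an equivalent norm of this kind [9, Chapter II].

**Proposition 2.1.** *Let $u\in U$. Then:*

(i) *$\nabla f(u)\in\operatorname{int}\operatorname{dom}f^*$.*

(ii) *For each $t>0$ there is $c>0$ such that $W(\nabla f(u),z)\ge c(\|z-u\|-t)$ for all $z\in X^{**}$.*

(iii) *If $z\in X^{**}$, $W(\eta,z)=0$ and $\langle\eta-\nabla f(u),z-u\rangle\le0$, then $z=u$ and $\eta=\nabla f(u)$.*

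**Proof.** Put $\zeta=\nabla f(u)$ and $c=\min\{1,v_f(u,t)\}/t$. By convexity, $D_f(v,u)\ge c\|v-u\|$ whenever $\|v-u\|\ge t$. So $D_f(v,u)\ge c(\|v-u\|-t)$ for all $v\in X$. For $h\in X^*$ with $\|h\|\le c$, it follows that
$$f^*(\zeta+h)-f^*(\zeta)-\langle h,u\rangle=\sup_{v\in X}\,[\langle h,v-u\rangle-D_f(v,u)]\le ct.$$
This proves (i). It also gives
$$W(\zeta,z)\ge\langle h,z\rangle-f^*(\zeta+h)+f^*(\zeta)\ge\langle h,z-u\rangle-ct,$$
and (ii) follows on taking the supremum over $h$. Under the assumptions of (iii), identity (3) forces $W(\zeta,z)=W(\eta,u)=0$. Hence $z=u$ by (ii), and $\eta\in\partial f(u)=\{\zeta\}$. $\square$

### 2.3. Monotone operators and their resolvents.

For a monotone operator $A$, let $\bar A:X^{**}\to2^{X^*}$ be the operator, considered in [11], whose graph consists of all $(z,\xi)$ such that
$$\langle\xi-\alpha,z-a\rangle\ge0\qquad\text{for all }(a,\alpha)\in\operatorname{graph}A.$$
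Put $Z(A)=\bar A^{-1}(0^*)$. This is a convex and weak* closed subset of $X^{**}$ which contains $A^{-1}(0^*)$.

The operator $A$ is *ultramaximal* [3] if $\operatorname{graph}\bar A=\operatorname{graph}A$. It is of *type (NI)* (see [21]) if
$$\inf_{(a,\alpha)\in\operatorname{graph}A}\langle\xi-\alpha,z-a\rangle\le0\qquad\text{for all }(z,\xi)\in X^{**}\times X^*.$$
Clearly, an ultramaximal operator is maximal monotone and of type (NI). In a reflexive space every maximal monotone operator is ultramaximal.

By monotonicity and Proposition 2.1(iii), the inclusion $\eta\in\nabla f(u)+\lambda Au$ has at most one solution $u$ for each $\lambda>0$. If it exists, we denote it by $(\nabla f+\lambda A)^{-1}(\eta)$.

**Proposition 2.2.** *Let $A$ be monotone, let $\eta\in\operatorname{dom}f^*$, and suppose that $x_\lambda=(\nabla f+\lambda A)^{-1}(\eta)$ exists for all $\lambda>0$.*

(i) *For every $z\in Z(A)\cap\operatorname{dom}f^{**}$,*
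$$W(\eta,x_\lambda)+W(\nabla f(x_\lambda),z)\le W(\eta,z).\tag{4}$$

(ii) *Let $B$ be a monotone extension of $A$. If $\lambda_n\to+\infty$ and both $\{x_{\lambda_n}\}$ and $\{\nabla f(x_{\lambda_n})\}$ are bounded, then all weak\* cluster points of $\{x_{\lambda_n}\}$ in $X^{**}$ belong to $Z(B)$.*

**Proof.** We have $\xi_\lambda:=(\eta-\nabla f(x_\lambda))/\lambda\in Ax_\lambda$. Thus $\langle\xi_\lambda,z-x_\lambda\rangle\le0$ for $z\in Z(A)$, and (i) follows from (3). In (ii) we have $\|\xi_{\lambda_n}\|\to0$. The monotonicity of $B$ therefore gives $\liminf_n\langle\alpha,a-x_{\lambda_n}\rangle\ge0$ for each $(a,\alpha)\in\operatorname{graph}B$, which proves the assertion. $\square$

The next proposition solves the resolvent inclusion in the bidual. Its proof is the duality argument of Simons and Zălinescu [22]; see also [15, 24].

**Proposition 2.3.** *Let $B$ be maximal monotone and of type (NI), and let $y\in X$, $\eta\in X^*$ and $\lambda>0$. Suppose that some $(a_0,\alpha_0)\in\operatorname{graph}B$ satisfies $a_0+y\in U$ and $\eta-\lambda\alpha_0\in\operatorname{int}\operatorname{dom}f^*$. Then there is $(z,\xi)\in\operatorname{graph}\bar B$ such that $W(\eta-\lambda\xi,z+y)=0$.*

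**Proof.** Put $g=\lambda^{-1}(f(\cdot+y)-\eta)$ and define two convex functions on $X\times X^*$ by
$$F(u,\zeta)=\sup_{(a,\alpha)\in\operatorname{graph}B}[\langle\zeta,a\rangle+\langle\alpha,u\rangle-\langle\alpha,a\rangle],\qquad G(u,\zeta)=g(u)+g^*(-\zeta).$$
Since $B$ is maximal monotone, $F(u,\zeta)\ge\langle\zeta,u\rangle$, with equality on $\operatorname{graph}B$ [10]. Hence $F+G\ge0$. Moreover, $G$ is finite and continuous at $(a_0,\alpha_0)\in\operatorname{dom}F$. The Fenchel duality theorem provides $(\xi,z)\in X^*\times X^{**}$ such that
$$F^*(\xi,z)+g^*(-\xi)+g^{**}(z)\le0.$$
For $(a,\alpha)\in\operatorname{graph}B$ we have $F^*(\xi,z)\ge\langle\xi,a\rangle+\langle\alpha,z\rangle-\langle\alpha,a\rangle$. Consequently,
$$\langle\xi-\alpha,z-a\rangle\ge g^{**}(z)+\langle\xi,z\rangle+g^*(-\xi)=\lambda^{-1}W(\eta-\lambda\xi,z+y)\ge0.$$
Thus $(z,\xi)\in\operatorname{graph}\bar B$. Taking the infimum over $(a,\alpha)$ and using (NI), we get $W(\eta-\lambda\xi,z+y)=0$. $\square$

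### 2.4. A variational principle for bounded sequences.

In a nonreflexive space, $f^{**}$ may have no subgradient in $X^*$ at any weak* cluster point of a given bounded sequence. We show that a generic small translation of the sequence removes this obstacle. The upper limit functional in the proof comes from Simons' approach to James' theorem [20]. The device of moving a point slightly in order to control all its subgradients is familiar from generic differentiability theorems (see [17]).

**Proposition 2.4.** *Let $\{x_n\}$ be a bounded sequence in $X$ and let $\delta>0$. Suppose that $f$ is bounded above on $\bigcup_n(x_n+2\delta B_X)$. Then, for every $y$ in a residual subset of $V=\{y\in X\mid\|y\|<\delta\}$, there are a weak\* cluster point $z\in X^{**}$ of $\{x_n\}$ and a functional $\eta\in X^*$ such that $W(\eta,z+y)=0$.*

**Proof.** Define
$$L(\eta)=\limsup_{n\to\infty}\langle\eta,x_n\rangle,\qquad\Phi(y)=\sup_{\eta\in X^*}[\langle\eta,y\rangle+L(\eta)-f^*(\eta)],\quad y\in X.$$
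We call $\eta$ *$\varepsilon$-optimal for $y$* if the expression in square brackets is at least $\Phi(y)-\varepsilon$.

Let $M$ be an upper bound for $f$ on the given union. Then $f^*(\eta)\ge\langle\eta,x_n\rangle+2\delta\|\eta\|-M$ for all $n$, and so
$$\langle\eta,y\rangle+L(\eta)-f^*(\eta)\le M-\delta\|\eta\|,\qquad y\in V.\tag{5}$$
The convex function $\Phi$ has a continuous affine minorant. By (5), it is bounded, and hence continuous, on $V$. It also follows from (5) that the functionals which are $1$-optimal for some $y\in V$ form a bounded set. The definition of optimality then shows that $f^*$ is bounded above on this set. Thus all these functionals lie in a weak* compact set
$$K=\{\eta\in X^*\mid\|\eta\|\le C,\ f^*(\eta)\le C\},\qquad C>0.$$

For $y\in V$, put $T(y)=\partial\Phi(y)\cap K$. Suppose that $y_j\to y$ in $V$, that $\varepsilon_j\to0$, and that $\eta_j\in K$ satisfy
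$$\Phi(w)\ge\Phi(y_j)+\langle\eta_j,w-y_j\rangle-\varepsilon_j,\qquad w\in X.\tag{6}$$
Then every weak* cluster point of $\{\eta_j\}$ belongs to $T(y)$. Since (6) holds whenever $\eta_j$ is $\varepsilon_j$-optimal for $y_j$, the weak* compact set $T(y)$ is nonempty. As $f^*$ is weak* lower semicontinuous, the real number
$$m(y)=\min_{\eta\in T(y)}f^*(\eta)$$
is well defined, and every sequence as in (6) satisfies
$$\liminf_{j\to\infty}f^*(\eta_j)\ge m(y).\tag{7}$$
In particular, $m$ is lower semicontinuous on the Baire space $V$. Its points of continuity are therefore dense in $V$.

For $k\ge1$, let $G_k$ be the set of those $y\in V$ for which there is $n\ge k$ such that
$$\langle\eta,x_n+y\rangle>\Phi(y)+m(y)-\frac1k\qquad\text{for all }\eta\in T(y).\tag{8}$$
We show that the interior of $G_k$ is dense in $V$. Put $\varepsilon=1/(6k)$ and let $y_0$ be a point of continuity of $m$. Let $N\subset V$ be any open ball centered at $y_0$ whose radius $r$ is so small that $Cr<\varepsilon$ and
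$$\Phi(y)+m(y)<\Phi(y_0)+m(y_0)+\varepsilon,\qquad y\in N.\tag{9}$$
Fix $t\in(0,1)$ with $t\sup_n\|x_n+y_0\|<r$. By (7), there is $\eta_0\in K$ which is $t\varepsilon$-optimal for $y_0$ and satisfies $f^*(\eta_0)>m(y_0)-\varepsilon$. We can therefore choose $n\ge k$ such that the vector $d=x_n+y_0$ satisfies
$$\langle\eta_0,d\rangle>\Phi(y_0)+m(y_0)-2\varepsilon.\tag{10}$$

The points $y=y_0+td+w$ of $N$ with $2C\|w\|<t\varepsilon$ form a nonempty open set. For such a point $y$ and any $\eta\in T(y)$,
$$\langle\eta,y-y_0\rangle\ge\Phi(y)-\Phi(y_0)\ge\langle\eta_0,y-y_0\rangle-t\varepsilon.$$
Hence $t\langle\eta-\eta_0,d\rangle\ge-t\varepsilon-2C\|w\|>-2t\varepsilon$. Together with (9) and (10), this gives
$$\langle\eta,x_n+y\rangle>\langle\eta,d\rangle-\varepsilon>\langle\eta_0,d\rangle-3\varepsilon>\Phi(y)+m(y)-6\varepsilon.$$
So $N$ meets the interior of $G_k$, and the density assertion follows.

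Now let $y$ belong to the residual set $\bigcap_kG_k$, and choose $\eta\in T(y)$ with $f^*(\eta)=m(y)$. By (8),
$$\langle\eta,y\rangle+L(\eta)-f^*(\eta)\ge\Phi(y).$$
Take a subsequence of $\{x_n\}$ along which $\langle\eta,x_n\rangle\to L(\eta)$, and let $z\in X^{**}$ be one of its weak* cluster points. Then $\langle\eta,z\rangle=L(\eta)$, while $\langle\zeta,z\rangle\le L(\zeta)$ for all $\zeta\in X^*$. Therefore
$$f^{**}(z+y)\le\Phi(y)\le\langle\eta,z+y\rangle-f^*(\eta),$$
that is, $W(\eta,z+y)=0$. $\square$

### 2.5. The translated range condition.

We say that an operator $B:X\to2^{X^*}$ satisfies the *translated range condition* if there is $\delta_0>0$ such that
$$\operatorname{dom}\partial f^*\subset\operatorname{ran}\big(\nabla f(\cdot+y)+B\big)\qquad\text{whenever }\|y\|<\delta_0.\tag{11}$$
If $X$ is reflexive, then $\operatorname{dom}\partial f^*=\operatorname{ran}\nabla f$, and the case $y=0$ of (11) is the range condition of Bauschke, Borwein and Combettes [2]. If $f^*$ is finite everywhere, then (11) says that $\nabla f(\cdot+y)+B$ is onto for small $y$.

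**Proposition 2.5.** *Let $B$ be a monotone operator satisfying (11). Let $\{x_n\}$ be a bounded sequence in $X$ all of whose weak\* cluster points in $X^{**}$ belong to $Z(B)$. Suppose that $f$ is bounded above on $\bigcup_n(x_n+\rho B_X)$ for some $\rho>0$. Then $\{x_n\}$ has a weak cluster point in $X$ which is a zero of $B$.*

**Proof.** Apply Proposition 2.4 with $\delta=\min\{\delta_0,\rho/2\}$. We obtain $y\in X$ with $\|y\|<\delta_0$, a weak* cluster point $z$ of $\{x_n\}$ and $\eta\in X^*$ such that $W(\eta,z+y)=0$. In particular, $\eta\in\operatorname{dom}\partial f^*$. By (11), there is $u\in X$ with $u+y\in U$ and $\eta-\nabla f(u+y)\in Bu$. Since $z\in Z(B)$,
$$\langle\eta-\nabla f(u+y),(z+y)-(u+y)\rangle\le0.$$
Proposition 2.1(iii) now gives $z=u\in X$ and $\eta=\nabla f(u+y)$. Hence $0^*\in Bz$. $\square$

## 3. A Strong Convergence Theorem in General Banach Spaces

We can now state our main result. Condition (R1) below is the range condition (1), adapted to functions which need not be finite. Condition (R2) replaces reflexivity.

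**Theorem 3.1.** *Let $X$ be a real Banach space, let $f:X\to(-\infty,+\infty]$ be a totally convex Legendre function, and put $U=\operatorname{int}\operatorname{dom}f$. Let $A:X\to2^{X^*}$ be a monotone operator with $A^{-1}(0^*)\cap U\ne\emptyset$. Assume that:*

(R1) *$\nabla f(U\cap\operatorname{cl}(\operatorname{dom}A))\subset\operatorname{ran}(\nabla f+\lambda A)$ for all $\lambda>0$;*

(R2) *some monotone extension $B$ of $A$, possibly $A$ itself, satisfies (11).*

*Then, for every $x\in U\cap\operatorname{cl}(\operatorname{dom}A)$, the resolvents and the projection below exist, and*
$$\lim_{\lambda\to+\infty}\big\|\operatorname{Res}^f_{\lambda A}(x)-\operatorname{proj}^f_{A^{-1}(0^*)}(x)\big\|=0.$$

*More generally, let $\eta\in\operatorname{int}\operatorname{dom}f^*$ be such that $x_\lambda=(\nabla f+\lambda A)^{-1}(\eta)$ exists for all $\lambda>0$. Then $f-\eta$ has a unique minimizer $p$ on $A^{-1}(0^*)$, the net $\{x_\lambda\}$ converges strongly to $p$ as $\lambda\to+\infty$, and*
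$$W(\eta,p)\le W(\eta,z)\qquad\text{for all }z\in Z(A).\tag{12}$$

**Proof.** By (R1) and Proposition 2.1(i), the first assertion is the case $\eta=\nabla f(x)$ of the second. We prove the second assertion in four steps. Fix $z_0\in A^{-1}(0^*)\cap U$ and an arbitrary sequence $\lambda_n\to+\infty$.

*Claim 1: Both $\{x_\lambda\}$ and $\{\nabla f(x_\lambda)\}$ are bounded.* By (4), neither $W(\eta,x_\lambda)$ nor $W(\nabla f(x_\lambda),z_0)$ exceeds $W(\eta,z_0)$. The claim follows from (2).

*Claim 2: The sequence $\{x_{\lambda_n}\}$ has a weak cluster point $p\in X\cap Z(A)$.* By Claim 1 and Proposition 2.2(ii), all its weak* cluster points in $X^{**}$ belong to $Z(B)$. Choose $\rho>0$ such that $f$ is bounded above on $z_0+2\rho B_X$. Then choose $s\in(0,1)$ so small that the points
$$v_n=z_0+s(x_{\lambda_n}-z_0)$$
lie in $z_0+\rho B_X$. The weak* cluster points of $\{v_n\}$ are exactly the points $z_0+s(z-z_0)$, where $z$ is a weak* cluster point of $\{x_{\lambda_n}\}$. They belong to $Z(B)$, since this set is convex and contains $z_0$. By Proposition 2.5, one of them lies in $X$. The corresponding cluster point $p$ of $\{x_{\lambda_n}\}$ also lies in $X$, and $p\in Z(B)\subset Z(A)$.

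*Claim 3: The point $p$ belongs to $U$ and is the strong limit of a subsequence of $\{x_{\lambda_n}\}$.* By Claim 1, there is a subnet $\{u_i\}$ of $\{x_{\lambda_n}\}$ which converges weakly to $p$ and for which $\nabla f(u_i)$ converges weak* to some $\zeta\in X^*$. Weak lower semicontinuity gives
$$W(\eta,p)\le\liminf_iW(\eta,u_i)\le W(\eta,z_0)<+\infty.$$
We may therefore take $z=p$ in (4), which yields
$$W(\eta,u_i)+W(\nabla f(u_i),p)\le W(\eta,p).$$
These two inequalities imply that
$$W(\eta,u_i)\to W(\eta,p)\qquad\text{and}\qquad W(\nabla f(u_i),p)\to0.\tag{13}$$
Since $p\in X$, the second relation in (13) shows that $W(\zeta,p)=0$. Thus $p\in\operatorname{dom}\partial f=U$ and $\zeta=\nabla f(p)$. The first relation, combined with weak convergence, shows that $f(u_i)\to f(p)$, and hence that $D_f(u_i,p)\to0$. By Proposition 2.1(ii), $\|u_i-p\|\to0$. So $p$ is a norm cluster point of $\{x_{\lambda_n}\}$, which proves the claim.

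*Claim 4: The point $p$ is the unique minimizer of $f-\eta$ on $A^{-1}(0^*)$, and (12) holds.* By Claim 3, $p\in U\cap\operatorname{cl}(\operatorname{dom}A)$. Condition (R1) provides $u\in U$ with $\nabla f(p)-\nabla f(u)\in Au$. As $p\in Z(A)$, we have $\langle\nabla f(p)-\nabla f(u),p-u\rangle\le0$. Proposition 2.1(iii) gives $u=p$, and therefore $0^*\in Ap$.

Inequality (12) is trivial if $f^{**}(z)=+\infty$, and otherwise it follows from (4) and (13). If $z\in A^{-1}(0^*)\cap\operatorname{dom}f$, then $W(\cdot,z)$ is weak* lower semicontinuous, and passing to the limit in (4) gives
$$W(\eta,p)+D_f(z,p)\le W(\eta,z).$$
Since $D_f(z,p)>0$ for $z\ne p$, the claim follows.

By Claim 4, the point $p$ does not depend on $\{\lambda_n\}$. Thus, for every sequence $\lambda_n\to+\infty$, a subsequence of $\{x_{\lambda_n}\}$ converges strongly to $p$. Hence the whole net converges strongly to $p$. $\square$

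## 4. Consequences of the Convergence Theorem

We first verify that (R2) imposes no restriction in a reflexive space. The following corollary contains [7, Theorem 3.1].

**Corollary 4.1.** *Let $X$ be reflexive, let $f:X\to(-\infty,+\infty]$ be a totally convex Legendre function, and let $A$ be a monotone operator which has a zero in $U$ and satisfies (R1). Then (R2) holds, and so do the conclusions of Theorem 3.1.*

**Proof.** Let $B$ be a maximal monotone extension of $A$, and let $z_0\in A^{-1}(0^*)\cap U$. By reflexivity, $B$ is ultramaximal and $\operatorname{dom}\partial f^*=\operatorname{ran}\nabla f\subset\operatorname{int}\operatorname{dom}f^*$. Let $\eta\in\operatorname{dom}\partial f^*$, and let $y$ be so small that $z_0+y\in U$. Proposition 2.3, with $(a_0,\alpha_0)=(z_0,0^*)$ and $\lambda=1$, gives $(z,\xi)\in\operatorname{graph}B$ such that $\eta-\xi\in\partial f(z+y)$. This proves (11). $\square$

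For the usual choices of $f$, we can identify the operators which satisfy (11). By a *translate* of $A$ we mean an operator whose graph is a translate of $\operatorname{graph}A$ in $X\times X^*$.

**Corollary 4.2.** *Let $X$ be a real Banach space. Let $f:X\to\mathbb R$ be a totally convex Legendre function which is bounded on bounded sets and satisfies $\operatorname{dom}f^*=X^*$. For a monotone operator $A$, the following are equivalent:*

(a) *$\nabla f(\cdot+y)+A$ is onto for all $y$ in a neighborhood of the origin.*

(b) *$\nabla f(\cdot+y)+\lambda A$ is onto for all $y\in X$ and $\lambda>0$.*

(c) *$A$ is ultramaximal.*

(d) *For every translate $A'$ of $A$ and every $x\in X$, the point $\operatorname{Res}^f_{\lambda A'}(x)$ exists for all $\lambda>0$. As $\lambda\to+\infty$, it converges strongly to $\operatorname{proj}^f_{(A')^{-1}(0^*)}(x)$ if $A'$ has a zero, and its norm tends to $+\infty$ otherwise.*

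**Proof.** Since $f$ is bounded on bounded sets, so is $\nabla f$. By Goldstine's theorem and weak* lower semicontinuity, $f^{**}$ is finite on $X^{**}$. Proposition 2.3 shows that (c) implies (b), and (b) trivially implies (a).

Assume (a). We begin by showing that $\nabla f+\lambda A$ is onto for all $\lambda>0$. Given $(z,\xi)\in X^{**}\times X^*$ and $\zeta\in X^*$, choose $(a,\alpha)\in\operatorname{graph}A$ with $\nabla f(a)+\alpha=\zeta+\xi$. By (3),
$$\langle\xi-\alpha,z-a\rangle=\langle\nabla f(a)-\zeta,z-a\rangle\le W(\zeta,z).\tag{14}$$
Since $\inf_\zeta W(\zeta,z)=0$, the operator $A$ is of type (NI). Moreover, (14) and Proposition 2.1(iii) give the implication
$$(z,\xi)\in\operatorname{graph}\bar A\ \text{ and }\ W(\zeta,z)=0\quad\Longrightarrow\quad(z,\xi)=(a,\alpha)\in\operatorname{graph}A.\tag{15}$$
Taking $z\in X$ and $\zeta=\nabla f(z)$, we see that $A$ is maximal monotone. Proposition 2.3 with $y=0$, followed by (15), now shows that $\nabla f+\lambda A$ is onto. Thus (R1) holds, and (R2) holds with $B=A$.

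Next we prove (c). Let $(z,\xi)\in\operatorname{graph}\bar A$. Since $A-\xi$ also satisfies (a), we may assume that $\xi=0^*$, that is, $z\in Z(A)$. By (4) and (2), the sequence $\{(\nabla f+nA)^{-1}(0^*)\}$ is bounded. Propositions 2.2(ii) and 2.5 then show that the set $E=A^{-1}(0^*)$ is nonempty. By maximality, $E=X\cap Z(A)$, so $E$ is closed and convex.

Another application of Proposition 2.5 shows that every bounded sequence in $E$ has a weak cluster point in $X$. By the Eberlein–Šmulian theorem, $E\cap rB_X$ is weakly compact for each $r>0$. By the Krein–Šmulian theorem, $E$ is therefore weak* closed in $X^{**}$.

Suppose that $z\notin E$. Then there is $\phi\in X^*$ such that $\langle\phi,z-p\rangle\ge1$ for all $p\in E$. For each $t>0$, inequality (12) with $\eta=t\phi$ gives $p\in E$ such that
$$t\le t\langle\phi,z-p\rangle\le f^{**}(z)-f(p)\le f^{**}(z)+f^*(0^*).$$
This is impossible for large $t$. Hence $z\in E$, and (c) holds.

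Now assume (c). Every translate $A'$ of $A$ is ultramaximal, and hence satisfies (b). If $A'$ has a zero, Theorem 3.1 applies with $\eta=\nabla f(x)$. If the resolvents remain bounded along some sequence $\lambda_n\to+\infty$, then $Z(A')\ne\emptyset$ by Proposition 2.2(ii), and so $A'$ has a zero by ultramaximality. This proves (d).

Finally, assume (d), and let $y\in X$ and $\eta\in X^*$. Define $A'w=A(w-y)-\eta+\nabla f(0)$. Then $u=\operatorname{Res}^f_{A'}(0)-y$ satisfies $\eta\in\nabla f(u+y)+Au$, which proves (a). $\square$

Condition (c) does not involve $f$. So if (a) holds for one function admitted in Corollary 4.2, then the convergence statement (d) holds for all of them. The choice $f=\frac12\|\cdot\|^2$ gives the following result.

**Corollary 4.3.** *Let $X$ be a smooth and locally uniformly convex Banach space, and let $f=\frac12\|\cdot\|^2$. Let $A$ be a monotone operator such that $J(\cdot+y)+A$ is onto for all $y$ in a neighborhood of the origin. Then $x_\lambda=(J+\lambda A)^{-1}(Jx)$ exists for all $x\in X$ and $\lambda>0$. If $A$ has a zero, then $x_\lambda\to\operatorname{proj}^f_{A^{-1}(0^*)}(x)$ strongly as $\lambda\to+\infty$. Otherwise, $\|x_\lambda\|\to+\infty$.*

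We mention two classes of operators to which these corollaries apply in nonreflexive spaces.

First, let $\varphi$ be a proper convex function with weakly compact sublevel sets, such as the Boltzmann–Shannon entropy on $L^1[0,1]$. Then $A=\partial\varphi$ satisfies (a), because $f(\cdot+y)+\varphi-\eta$ attains its minimum.

Second, let $S:X^*\to X$ be monotone and continuous, and put $A=S^{-1}$. If $(z,\xi)\in\operatorname{graph}\bar A$, then
$$\langle h,S(\xi+th)-z\rangle\ge0,\qquad h\in X^*,\ t>0.\tag{16}$$
Letting $t\to0$ gives $z=S\xi$, so $A$ satisfies (c). A well-known example is the tail operator $S:\ell^1\to c_0$, $(S\xi)_n=\sum_{k\ge n}\xi_k$. It maps the unit vectors to a bounded sequence without weak cluster points in $c_0$. Thus our hypotheses do not force bounded subsets of $\operatorname{graph}A$ to have relatively weakly compact projections onto $X$.

## 5. The Role of the Translates

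Condition (R2) is not necessary for the convergence of the resolvents of an individual operator, as the example $A=0$ shows. However, it cannot be deleted from Theorem 3.1, even if (R1) is strengthened to surjectivity and all the other assumptions of [7] on $A$ and $f$ are restored. The next theorem applies, for instance, to $c_0$ with a suitable equivalent norm.

**Theorem 5.1.** *Let $X$ be a nonreflexive, smooth and locally uniformly convex Banach space with a separable dual, and let $f=\frac12\|\cdot\|^2$. There is a maximal monotone, and hence demiclosed, operator $A:X\to2^{X^*}$ such that:*

(i) *$A^{-1}(0^*)=\{0\}$ and $\operatorname{cl}(\operatorname{dom}A)$ is convex;*

(ii) *$J+\lambda A$ is onto for every $\lambda>0$;*

(iii) *for some $x\in\operatorname{dom}A$, no sequence $\{\operatorname{Res}^f_{\lambda_nA}(x)\}$ with $\lambda_n\to+\infty$ converges weakly.*

**Proof.** James' theorem [12] states that a Banach space on which every continuous linear functional attains its norm is reflexive. Applying it to $X^*$, we find $e\in X^{**}$ with $\|e\|=1$ which does not attain its norm. In particular, $e\notin X$. Since $X^*$ is separable, $e$ is the weak* limit of a sequence $\{e_n\}\subset B_X$.

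For each integer $k\ge1$, let $\{b_{k,n}\}_{n\ge1}$ be a dense sequence in the set
$$\big(\{0\}\cup\{e_j\mid j\ge k\}\big)+k^{-1}B_X.$$
Then $\|b_{k,n}\|\le2$. Write $t^+=\max\{t,0\}$ and, for $\xi\in X^*$, put
$$\sigma(\xi)=\langle\xi,e\rangle^+,\qquad\sigma_k(\xi)=\sup_n\langle\xi,b_{k,n}\rangle=\Big(\sup_{j\ge k}\langle\xi,e_j\rangle\Big)^++\frac{\|\xi\|}k.$$
These functions are continuous, $\sigma_k$ decreases pointwise to $\sigma$, and
$$\sigma(\xi)+\|\xi\|/k\le\sigma_k(\xi)\le2\|\xi\|.\tag{17}$$

On the open set $\{(\xi,\tau)\in X^*\times\mathbb R\mid\tau>\sigma(\xi)\}$, the sum
$$R(\xi,\tau)=\sum_{k\ge1}(\sigma_k(\xi)-\tau)^+$$
is locally finite, and hence continuous. It is strictly decreasing in $\tau$ wherever it is positive, and it vanishes for large $\tau$. If $\xi\ne0^*$, then (17) and the divergence of the harmonic series show that $R(\xi,\tau)\to+\infty$ as $\tau\downarrow\sigma(\xi)$. So for $\xi\ne0^*$ there is a unique $\tau(\xi)>\sigma(\xi)$ with $R(\xi,\tau(\xi))=1$. By the continuity and strict monotonicity of $R$, the number $\tau(\xi)$ depends continuously on $\xi$.

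We now form weights from running maxima, as in the Skorokhod reflection map. For $\xi\ne0^*$ and $k,n\ge1$, let
$$s_{k,n}=\langle\xi,b_{k,n}\rangle-\tau(\xi),\qquad m_{k,n}=\max_{1\le j\le n}s_{k,j}^+,\qquad w_{k,n}(\xi)=m_{k,n}-m_{k,n-1},$$
where $m_{k,0}=0$. The weights are nonnegative, and
$$\sum_nw_{k,n}(\xi)=(\sigma_k(\xi)-\tau(\xi))^+\le2\|\xi\|,\qquad\sum_{k,n}w_{k,n}(\xi)=1.\tag{18}$$
Moreover,
$$s_{k,n}\le m_{k,n},\quad\text{with equality whenever }w_{k,n}(\xi)>0.\tag{19}$$
Define $S:X^*\to2B_X$ by
$$S0^*=0,\qquad S\xi=\sum_{k,n}w_{k,n}(\xi)\,b_{k,n}\quad(\xi\ne0^*),$$
and set $A=S^{-1}$. Then $A^{-1}(0^*)=\{0\}$ and $\operatorname{dom}A\subset2B_X$.

*Claim 1: The mapping $S$ is monotone, is norm continuous on $X^*\setminus\{0^*\}$, and satisfies $\langle\xi,S\xi\rangle\ge\sigma(\xi)$.* Each weight is continuous on $X^*\setminus\{0^*\}$. Coordinatewise convergence of probability vectors to a probability vector implies convergence in $\ell^1$, so $S$ is continuous there.

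By (19), $\langle\xi,b_{k,n}\rangle\ge\tau(\xi)$ whenever $w_{k,n}(\xi)>0$. Hence $\langle\xi,S\xi\rangle\ge\sigma(\xi)\ge0$. This also gives the monotonicity inequality for the pair $\xi,0^*$.

Now let $\xi,\xi'\ne0^*$, and mark with primes the quantities associated with $\xi'$. Put $d_{k,n}=m_{k,n}-m'_{k,n}$. Using first (18) and then (19), we obtain
$$\begin{aligned}\langle\xi-\xi',S\xi-S\xi'\rangle&=\sum_{k,n}(w_{k,n}-w'_{k,n})(s_{k,n}-s'_{k,n})\\&\ge\sum_{k,n}(w_{k,n}-w'_{k,n})(m_{k,n}-m'_{k,n})=\sum_{k,n}(d_{k,n}-d_{k,n-1})d_{k,n}.\end{aligned}$$
All these series converge absolutely. The last one is nonnegative, since $\sum_{n\le N}(d_{k,n}-d_{k,n-1})d_{k,n}\ge\frac12d_{k,N}^2$ for all $k$ and $N$.

*Claim 2: $\operatorname{graph}\bar A=\operatorname{graph}A\cup\{(se,0^*)\mid0<s\le1\}$.* The inclusion $\supset$ follows from Claim 1. Conversely, let $(z,\xi)\in\operatorname{graph}\bar A$, so that (16) holds. If $\xi\ne0^*$, then $z=S\xi$ by continuity. If $\xi=0^*$, then (16), (17) and (18) give, for $h\ne0^*$, $t>0$ and $N\ge1$,
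$$\langle h,z\rangle\le\langle h,S(th)\rangle\le\sum_k\sigma_k(h)\sum_nw_{k,n}(th)\le4Nt\|h\|^2+\sigma_N(h).$$
Letting $t\to0$ and then $N\to\infty$, we get $\langle h,z\rangle\le\sigma(h)$. Since $\sigma$ is the support function of the weak* compact segment $[0,e]$, the point $z$ lies on this segment.

*Claim 3: The operator $A$ is maximal monotone and satisfies (i) and (ii).* Maximality follows from Claim 2, because $e\notin X$. Since $\operatorname{ran}A=X^*$, the operator $A$ is of type (NI). Given $\eta\in X^*$ and $\lambda>0$, Proposition 2.3 provides $(z,\xi)\in\operatorname{graph}\bar A$ with $W(\eta-\lambda\xi,z)=0$. For $s>0$, the equality
$$W(\zeta,se)=\tfrac12s^2-s\langle\zeta,e\rangle+\tfrac12\|\zeta\|^2=0$$
would imply $\langle\zeta,e\rangle=\|\zeta\|=s$, contrary to the choice of $e$. Hence $(z,\xi)\in\operatorname{graph}A$ by Claim 2, and $\eta=Jz+\lambda\xi$. This proves (ii).

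Let $v$ belong to the closed convex hull of $\operatorname{dom}A$, and put $u_\lambda=\operatorname{Res}^f_{\lambda A}(v)\in2B_X$. For $(a,\alpha)\in\operatorname{graph}A$, monotonicity gives
$$\langle Ju_\lambda-Jv,u_\lambda-a\rangle\le\lambda\langle\alpha,a-u_\lambda\rangle\le4\lambda\|\alpha\|.$$
Approximating $v$ by convex combinations of such points $a$, we see that
$$\limsup_{\lambda\to0}D_f(u_\lambda,v)\le\limsup_{\lambda\to0}\langle Ju_\lambda-Jv,u_\lambda-v\rangle\le0.$$
By Proposition 2.1(ii), $u_\lambda\to v$. Thus $v\in\operatorname{cl}(\operatorname{dom}A)$, and (i) holds.

*Claim 4: Assertion (iii) holds.* Choose $\eta\in X^*$ with $W(\eta,e)<\frac12$, and let $x=(J+A)^{-1}(\eta)\in\operatorname{dom}A$. Since $e\in Z(A)$, inequality (4) gives $W(Jx,e)<\frac12$, and therefore $\langle Jx,e\rangle>0$. Put $s=\min\{1,\langle Jx,e\rangle\}$ and $x_\lambda=\operatorname{Res}^f_{\lambda A}(x)$. Applying (4) again, this time to $Jx$ and $se$, we get
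$$W(Jx,x_\lambda)\le W(Jx,se)\le W(Jx,0)-\tfrac12s^2,\qquad\lambda>0.\tag{20}$$
Suppose that $\lambda_n\to+\infty$ and that $\{x_{\lambda_n}\}$ converges weakly. By Proposition 2.2(ii) and Claim 2, its limit belongs to $X\cap Z(A)=\{0\}$. This contradicts (20) and the weak lower semicontinuity of $W(Jx,\cdot)$. $\square$
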